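# One-Round Approximate Nearest Neighbor Search in a Linear-Size Table Based on Cluster Dilation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collision Counting LSH (C2LSH) returns a $c^2$-approximate nearest neighbor with constant probability. Its hash functions are chosen without looking at the data, its index has $O(n\log n)$ entries, and a query takes $O(d\log n+n\log n)$ time. In this paper we propose *Dilation LSH*. Its hash functions also ignore the data, but clusters of data objects are dilated about their centers before being hashed. A query never needs to learn these centers.

We consider static Euclidean databases whose dimension and integer coordinates are polynomially bounded in $n$. For all constants $c>1$ and $\rho>(2c^2-1)/c^4$, a single table with $O(n)$ slots serves every search radius. A query computes $O(n^\rho)$ slot addresses without reading anything that depends on the data. For each fixed query, these slots contain a $c$-approximate nearest neighbor with probability $1-o(1)$. To our knowledge, the best earlier exponent for data-independent addresses and near-linear space was $4c^2/(c^2+1)^2$. For $c=2$ the exponent falls from $0.64$ to any constant above $0.4375$.

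More generally, one round of probes comes arbitrarily close to every point of the time-space trade-off of data-dependent hashing. We prove that this trade-off is optimal among one-round schemes that must find the answer stored in a probed slot.

**Categories and Subject Descriptors:** H.3.1 [Content Analysis and Indexing]: Indexing Methods

**Keywords:** Locality-Sensitive Hashing, Non-Adaptive Data Structures, Cluster Dilation

## 1. INTRODUCTION

In $c$-approximate nearest neighbor (NN) search, we index $n$ objects of $\mathbb R^d$. Given a query, we must report an object whose distance is at most $c$ times the smallest one. Locality-Sensitive Hashing (LSH) [12, 9] is the standard approach in high dimensions. Its hash functions are independent of the database, so a client that knows the random seed can name all the buckets it needs and request them together.

Classical LSH needs polynomially many hash tables. The C2LSH method of Gan, Feng, Fang and Ng [10] needs only $O(\log n)$ tables for all radii together. However, its guaranteed ratio is $c^2$ and its worst-case query time is not sublinear. Later work reached ratio $c$ with an index of size $n^{1+o(1)}$ and query exponent $4c^2/(c^2+1)^2$, still with data-independent functions [8, 4].

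*Data-dependent* hashing lowers this exponent to $(2c^2-1)/c^4$, which is about half as large for large $c$ [4]. It decomposes the database into clusters and hashes each cluster relative to its own center. A query must read a center before it can name the next buckets, and those buckets contain further centers. The query thus becomes a sequence of dependent accesses.

In this paper we show that the query does not need the centers. We give the query one fixed, translation-invariant family of hash functions. The index builder, who knows the center of a cluster, dilates the cluster about that center and hashes the dilated objects with the same family. Dilation separates the objects from one another by more than it separates them from their queries. With the factor $c^2/(c^2-1)$, it recovers the data-dependent exponent.

Our theoretical results concern static databases in $\{0,\dots,t\}^d$ with $d,t\le n^{O(1)}$, and queries chosen independently of the random choices. Fix constants $c>1$, $\rho_q>0$ and $\rho_u\ge0$ such that

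$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}>\sqrt{2c^2-1}.\tag{1}$$

- **Upper bound (Theorem 1).** A table of $O(n^{1+\rho_u})$ slots and one round of $O(n^{\rho_q})$ probes give a $c$-approximate NN with probability $1-o(1)$. The probed addresses depend only on the query and on a data-independent seed.
- **Comparison with C2LSH (Corollary 1).** Take $\rho_u=0$. Within the asymptotic index size of C2LSH, the ratio improves from $c^2$ to $c$, the success probability tends to one, and the query time becomes $O(d\log n+n^{\rho_q})$.
- **Lower bound (Theorem 2).** If (1) is strictly reversed, no one-round scheme that stores objects in slots attains these bounds.

The exponents in (1) are those of [4]. Our contribution is to reach them in one round with data-independent addresses, and for $\rho_u=0$ with only $O(n)$ slots for all radii. If long chains of dependent accesses are allowed, a smaller exponent is known [17], and we do not improve on it.

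Section 2 gives the preliminaries. Section 3 describes the scheme and Section 4 analyzes it. Sections 5 and 6 compare it with earlier work, and Section 7 concludes. The main lemma is proved in the Appendix.

## 2. PRELIMINARIES

### 2.1 Problem Settings

The database $D$ consists of $n$ objects in $\{0,\dots,t\}^d$, where $d,t\le n^{O(1)}$. A query is a point $q\in[0,t]^d$, and $o^*$ denotes its exact NN. An object $o$ is a *$c$-approximate NN* if $\|o-q\|\le c\|o^*-q\|$.

A word has $\Theta(\log n)$ bits. As is usual for Euclidean LSH, hash functions may have real parameters, and arithmetic on reals takes unit time. The table itself contains only ordinary words. Hidden constants may depend on $c,\rho_q,\rho_u$ and on the exponent bounding $d$ and $t$. We assume throughout that $n$ is sufficiently large.

*Definition 1.* A *one-round scheme* with $S$ slots and $T$ probes consists of:

- a random *seed*, whose distribution does not depend on the objects in $D$;
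- a table of $S$ slots, each empty or holding one object, filled by any randomized procedure from $D$ and the seed;
- for each query $q$, a set of at most $T$ slots determined by $q$ and the seed alone.

The scheme *succeeds* on $q$ if one of these slots holds a $c$-approximate NN of $q$.

### 2.2 Probabilistic Tools

We use two published results.

**Fact 1** (Achlioptas [1]). *Let $M$ have $m$ rows and independent uniform entries in $\{\pm1/\sqrt m\}$. For every vector $v$ and $0<\zeta\le1/2$,*
$$\Pr\big[\,\big|\|Mv\|^2-\|v\|^2\big|>\zeta\|v\|^2\big]\le2e^{-\zeta^2m/8}.$$

**Fact 2** (Bonami's hypercontractive inequality; see [18]). *Let $F:\{0,1\}^d\to\mathbb R$ and $0<\alpha<1$. Let $G(x)$ be the expectation of $F$ after each bit of $x$ is flipped independently with probability $(1-\alpha)/2$. Then $\|G\|_{1+z}\le\|F\|_{1+\alpha^2z}$ for every $z>0$, where norms refer to the uniform measure.*

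We also use the Chernoff bound that a Poisson variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.

### 2.3 The C2LSH Method

C2LSH builds one table for each of $O(\log n)$ quantized random projections. An object becomes a candidate when it shares a bucket with the query in sufficiently many tables. Larger radii are handled by merging adjacent buckets, so the same tables serve every radius.

Theorem 1 of [10] states that the output is a $c^2$-approximate NN with constant probability. A single bucket may contain most of the database, which leads to the query bound $O(d\log n+n\log n)$.

### 2.4 The Filter Methods

Filter methods let an object and a query use different numbers of buckets. With data-independent filters, index size $n^{1+\rho_u+o(1)}$ and query exponent $\rho_q$ are attainable when [8, 4]

$$(c^2+1)\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge2c.\tag{2}$$

Andoni, Laarhoven, Razenshteyn and Waingarten [4] replace (2) by the non-strict form of (1). They use a data-dependent tree that the query traverses. Following Andoni and Razenshteyn [5], the tree removes dense spherical caps until the remaining objects are almost orthogonal to any given direction. We use this decomposition too, but only while building the table.

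## 3. DILATION LSH

The builder constructs a tree of clusters, records representatives of its nodes in a hash table, and then discards the tree. A query generates a list of keys that is likely to include the key of a good representative.

### 3.1 Parameters for Dilation LSH

Choose a constant $c_0\in(1,c)$ for which (1) still holds, and put
$$\alpha=1-1/c_0^2,\qquad\beta=\sqrt{1-\alpha^2}.$$
Condition (1) for $c_0$ reads $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}>\beta$. We can therefore fix constants
$$0\le\theta_u\le\beta/\alpha,\qquad\theta_q=\beta-\alpha\theta_u<\sqrt{\rho_q},$$
with $\theta_u=0$ if $\rho_u=0$, and $0<\theta_u<\sqrt{\rho_u}$ otherwise.

Let $L=\ln n$, and define
$$\varepsilon=L^{-1/100},\quad\gamma=\varepsilon^2/6,\quad g=\sqrt{1-\gamma^2},\quad B=e^{\sqrt L},\quad K=\lceil(1+3\sqrt\varepsilon)\sqrt L\rceil.$$
There are $K$ hashing levels, each intended to shrink a cluster by a factor of about $B$. Note that
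$$B^K=n^{1+o(1)},\qquad B^{K(1-2\sqrt\varepsilon)}>n.\tag{3}$$
Set $N_q=\lceil B^{\theta_q^2+\sqrt\varepsilon}\rceil$. Set $N_u=1$ if $\theta_u=0$, and $N_u=\lceil B^{\theta_u^2+\sqrt\varepsilon}\rceil$ otherwise.

Fix a constant $\zeta\in(0,1/2]$ with $c_0\sqrt{(1+\zeta)/(1-\zeta)}<c$. Let $k=\lceil16L/\zeta^2\rceil$ and $a_0=dt\sqrt k$. The sets of *radii* and *scales* are
$$\mathcal R=\{a_0g^j:j=0,1,\dots\}\cap[1/4,a_0],\qquad
\Sigma=\{\alpha g^j/a_0:j\in\mathbb Z\}\cap[1/(La_0),L].$$
Both have $O(L^{1.04})$ elements, and $\alpha/a\in\Sigma$ for every $a\in\mathcal R$.

### 3.2 Hash Functions for Dilation LSH

The seed contains the following independent random objects, together with a page hash function described in Section 3.4.

**Projection.** Let $\Phi$ be a $k\times d$ matrix of uniform signs. In the construction we identify each object with its image under $\Phi$, which is an integer point of norm at most $a_0$. We write $\bar q=\Phi q$.

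**Grids.** For $a\in\mathcal R$, let $w^+(a)$ be the least power of two that is at least $L^5a$. Let $w^-(a)$ be the largest power of two that is at most $\gamma a/\sqrt k$. We use the nested dyadic grids of $\mathbb R^k$, all translated by one uniform vector of $[0,w^+(a_0))^k$.

**Codebooks.** Put $\kappa=\lceil L^{3/4}\rceil$, $\eta=\sqrt{2\ln B}$ and $H=B^{\theta_u^2+2}$. For each level $i=1,\dots,K$, draw:

- a $\kappa\times k$ matrix $\Pi_i$ with independent uniform entries in $\{\pm1/\sqrt\kappa\}$;
- a Poisson process of unit intensity on $(\mathbb R/4L\mathbb Z)^\kappa\times[0,H]$, whose points $f=(z,\omega)$ are called *codewords*.

A codebook has expected size $H(4L)^\kappa=n^{o(1)}$. If any codebook exceeds twice this size, the construction gives up. By Chebyshev's inequality this has probability $O(1/L)$. We add this to the failure probability and analyze the unrestricted processes.

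For $v\in\mathbb R^k$, the *offset* of $f$ from $v$ is the representative $\xi$ of $z-\eta\Pi_iv$ in $[-2L,2L)^\kappa$. The *cost* of $f$ for $v$ is
$$\lambda_v(f)=\omega/\varphi(\xi),$$
where $\varphi$ is the standard Gaussian density on $\mathbb R^\kappa$. Let $\mathrm{Top}_i(v,N)$ be the $N$ cheapest codewords of level $i$, or all of them if there are fewer.

**Observation 1.** *Fix $\Pi_i$ and $v$. The pairs (offset, cost) of the codewords of cost at most $H$ form a Poisson process with intensity $\varphi(\xi)\,d\xi\,d\lambda$ on $[-2L,2L)^\kappa\times[0,H]$. In particular, for $h\le H$, the number of codewords of cost at most $h$ is Poisson with mean in $[h/2,h]$.*

This follows from the substitution $\omega=\lambda\varphi(\xi)$, because $\varphi\le1$ and the box has Gaussian measure at least $1/2$.

A *label* is a pair consisting of a scale and a codeword. The labels of a query at level $i$ are
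$$F_i(\bar q)=\{(\sigma,f):\sigma\in\Sigma,\ f\in\mathrm{Top}_i(\sigma\bar q,N_q)\}.$$
They do not depend on the database.

### 3.3 The Cluster Tree

A node is a tuple $(P,\mu,a,\pi)$. Here $P$ is a nonempty set of objects within distance $a\in\mathcal R$ of the center $\mu$, and the *path* $\pi$ is a sequence of at most $K$ labels. For $y\in P$ we write
$$u_y=(y-\mu)/a,$$
so that $\|u_y\|\le1$. A node is either *open* or a *shell*. The root is the open node $(D,0,a_0,\text{empty path})$. Empty children are always omitted.

#### 3.3.1 Splitting an Open Node

An open node with $a<1/2$ is a leaf. Otherwise, define $\tilde u_y$ like $u_y$, but with $y$ replaced by the center of its grid cell of side $w^-(a)$. Then $\|\tilde u_y-u_y\|\le\gamma$. Put $M=\lceil8BL^2/\varepsilon^2\rceil$. We partition $P$ among children, all with path $\pi$, as follows.

1. The objects with $\|\tilde u_y\|\le1-2\gamma$ form an open child with center $\mu$ and radius $ga$.
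2. Let $U$ be the set of unassigned objects, and stop if it is empty. Draw $M$ independent uniform samples from $U$. For each sample $s$ in turn, the unassigned objects with $\langle\tilde u_y,u_s\rangle\ge2\gamma$ form an open child with center $\mu+\gamma a u_s$ and radius $ga$.
3. If at least half of $U$ is still unassigned, these objects form a shell child with center $\mu$ and radius $a$, and we stop. Otherwise we return to Step 2.

The stated radii are valid. In Step 1 we have $\|u_y\|\le1-\gamma\le g$. In Step 2 we have $\langle u_y,u_s\rangle\ge\gamma$, so $\|u_y-\gamma u_s\|^2\le1-\gamma^2$.

There are at most $M'=1+M(1+\lfloor\log_2n\rfloor)$ open children. Objects in the same cell of side $w^-(a)$ always go to the same child.

*Definition 2.* A shell is *spread* if $\|u_y\|\ge1-\varepsilon$ for all $y\in P$ and, for every unit vector $e$, at most $|P|/B$ objects satisfy $|\langle u_y,e\rangle|>\varepsilon$.

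#### 3.3.2 Dilating a Shell

A shell with $|\pi|=K$ is a leaf. Otherwise let $i=|\pi|+1$. The shell *uses* the single scale $\sigma=\alpha/a$ if $\theta_u=0$, and every scale in $\Sigma$ if $\theta_u>0$.

For each used scale $\sigma$ and each codeword $f$, the shell has an open child with center $\mu$, radius $a$, path $\pi$ extended by $(\sigma,f)$, and object set
$$\{y\in P: f\in\mathrm{Top}_i(\sigma\mu+u_y,\,N_u)\}.$$

When $\theta_u=0$,
$$\sigma\mu+u_y=\sigma\big(\mu+(y-\mu)/\alpha\big).$$
Thus the cluster is dilated by $1/\alpha$ about $\mu$, and each dilated object is sent to its cheapest codeword.

The next lemma shows that the query can follow a near object into a much smaller child without knowing $\mu$.

LEMMA 1. *Fix a spread shell $(P,\mu,a,\pi)$ with $i=|\pi|+1\le K$, an object $x\in P$, and a point $\bar q$ such that*
$$\|x-\mu\|^2+\|\bar q-\mu\|^2\ge c_0^2\|x-\bar q\|^2.\tag{4}$$
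*With probability $1-O(1/L)$ over $\Pi_i$ and the $i$-th codebook, some child contains $x$, has its last label in $F_i(\bar q)$, and has at most $|P|B^{-1+2\sqrt\varepsilon}$ objects.*

PROOF. See Appendix A. □

### 3.4 Dilation LSH for c-Approximate NN Search

A node is *recorded* if it is the root or if its object set differs from that of its parent. After the tree is complete, every recorded node draws a uniform *representative* from its set.

The *bucket* of a recorded node is $(\pi,a,C)$, where $C$ is the cell of side $w^+(a)$ containing its representative. Nodes with the same bucket receive serial numbers $1,2,\dots$. A bucket together with a serial number is a *key*. Lemma 3 will show that serial numbers never exceed
$$\Gamma=2\big(1+(K+1)M'\big)^J,\qquad J=\left\lceil\frac{\ln(4\sqrt k\,L^5/\gamma)}{\ln(1/g)}\right\rceil.$$
Since $J=O(L^{0.04}\ln L)$ and $\ln(KM')=O(\sqrt L)$, we have $\Gamma=n^{o(1)}$.

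The table consists of pages with $\lceil2L\rceil$ slots each. The number of pages is the least power of two that is at least $2n^{1+\rho_u}/L$. Keys have polylogarithmic length and are mapped to pages by a 3-wise independent hash function. Each representative is placed in the page of its key, and is dropped if that page is full. Keys, centers and tree edges are not stored.

**Algorithm 1: NN**

1. Compute $\bar q$ and $F_1(\bar q),\dots,F_K(\bar q)$.
2. List every key $(\pi,a,C,j)$ such that:
   - $\pi\in F_1(\bar q)\times\dots\times F_\ell(\bar q)$ for some $0\le\ell\le K$;
   - $a\in\mathcal R$, and $C$ is the cell of side $w^+(a)$ containing $\bar q$;
   - $1\le j\le\Gamma$.
3. Read the pages of all listed keys in one round.
4. Return an object $o$ in these pages that minimizes $\|\Phi o-\bar q\|$, if there is one.

## 4. THEORETICAL ANALYSIS

We first establish two properties of the tree. We then bound the approximation ratio and the costs, and finally prove the lower bound.

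### 4.1 Theory of Cluster Splitting

The tree has depth at most $|\mathcal R|+2K+1$. An object is copied only at shells, into at most $|\Sigma|N_u$ children. By (3), the object sets of all nodes therefore have total size at most
$$n\,(|\mathcal R|+2K+2)\,(|\Sigma|N_u)^K=n^{1+\theta_u^2+o(1)}.\tag{5}$$

LEMMA 2. *With probability at least $1-1/n$, every shell is spread.*

PROOF. An object that passes Step 1 has $\|u_y\|>1-3\gamma\ge1-\varepsilon$.

Consider one execution of Step 2, and put $\tau=\varepsilon^2/(8B)$. Say that $s\in U$ *captures* $y$ if $\langle\tilde u_y,u_s\rangle\ge2\gamma$. An object captured by at least $\tau|U|$ members of $U$ stays unassigned with probability at most $e^{-\tau M}\le e^{-L^2}$. By (5), there are only polynomially many executions. So with probability at least $1-1/n$, no such object ever stays unassigned.

Assume this event. Let $P$ be the set of a shell, and let $U$ be the set in the execution that produced it, so that $|U|\le2|P|$. For a unit vector $e$, let $Y=\{y\in P:\langle u_y,e\rangle>\varepsilon\}$. If $s$ does not capture $y$, then $\langle u_y,u_s\rangle<3\gamma=\varepsilon^2/2$. Hence
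$$\varepsilon^2|Y|^2\le\Big\|\sum_{y\in Y}u_y\Big\|^2\le\frac{\varepsilon^2}{2}|Y|^2+\tau|U|\,|Y|.$$
This gives $|Y|\le2\tau|U|/\varepsilon^2\le|P|/(2B)$. The same argument applies to $-e$. □

The next lemma allows one table to serve all radii.

LEMMA 3. *At most $\Gamma$ recorded nodes share a bucket, and there are at most $2n^{1+\rho_u}$ recorded nodes in total.*

PROOF. Fix a bucket $(\pi,a,C)$ and put $a^*=4\sqrt k\,L^5a/\gamma$. A node with this bucket contains an object in $C$, and so do all its ancestors. We count the possible routes from the root to such a node.

At a shell, the next child is determined by $\pi$. At an open node of radius $a'\ge a^*$, we have
$$w^-(a')>\frac{\gamma a'}{2\sqrt k}\ge2L^5a>w^+(a).$$
The grids are nested, so all objects of this node that lie in $C$ go to the same child. The next child is again determined.

From open nodes of radius below $a^*$, the route takes at most $J$ steps to open children, because each such step multiplies the radius by $g$. Describe each of these steps by the current path length and the index of the child. There are at most $(1+(K+1)M')^J$ such lists. Every other step from such a node goes to its unique shell child. The list and the type of the final node therefore determine the route. This proves the first claim.

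If $\theta_u>0$, the second claim follows from (5) and $\theta_u^2<\rho_u$. If $\theta_u=0$, the children of every internal node partition its set, so the tree has at most $n$ leaves. Every recorded node other than the root then has a sibling, and there are at most $2n-2$ nodes with a sibling. □

### 4.2 Bound on Approximation Ratio

THEOREM 1. *Fix constants $c>1$, $\rho_q>0$ and $\rho_u\ge0$ satisfying (1), and let $d,t\le n^{O(1)}$. For databases of $n$ objects in $\{0,\dots,t\}^d$, Dilation LSH is a one-round scheme with the following properties.*

*(a) For every fixed database and fixed $q\in[0,t]^d$, Algorithm 1 returns a $c$-approximate NN with probability $1-O(1/\sqrt{\log n})$.*

*(b) The table has $O(n^{1+\rho_u})$ slots and is built in time $O(nd\log n)+n^{1+\rho_u+o(1)}$. The seed has size $O(d)+n^{o(1)}$.*

*(c) A query probes $O(n^{\rho_q})$ slots, whose addresses are computed in time $O(d\log n+n^{\rho_q})$.*

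PROOF OF (a). Let $x=\Phi o^*$ and $r=\|x-\bar q\|$, so that $r\le a_0$. We use three events.

- $\mathcal P_1$: for every $o\in D$, the value $\|\Phi(o-q)\|^2/k$ lies in $[1-\zeta,1+\zeta]\cdot\|o-q\|^2$. By Fact 1, this fails with probability at most $2/n$.
- $\mathcal P_2$: for every $a\in\mathcal R$, the ball of radius $La$ around $x$ lies in one cell of side $w^+(a)$. A union bound over radii and coordinates bounds the failure probability by $2k|\mathcal R|/L^4=O(1/L)$.
- $\mathcal P_3$: every shell is spread. By Lemma 2, this fails with probability at most $1/n$.

For the analysis only, walk down from the root through nodes containing $x$. At each node apply the first rule that fits.

1. If $a<1/2$ or $2a\le(c_0-1)r$, stop.
2. At an open node, move to the child containing $x$.
3. At a shell that is not spread, declare failure.
4. At a shell that violates (4), stop.
5. Otherwise move to a child given by Lemma 1, and declare failure if there is none.

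The shell reached with path length $i-1$ is independent of $\Pi_i$ and the $i$-th codebook. Lemma 1 therefore applies at each use of Rule 5. The probability that any of the first $K$ uses fails is $O(K/L)=O(L^{-1/2})$.

After $K$ successful uses, (3) would give a node with fewer than one object. So, unless a failure occurs, the walk stops at a node $(P,\mu,a,\pi)$ whose path is listed by Algorithm 1.

*Almost all of $P$ is close to $\bar q$.* There are three cases.

- If $a<1/2$, all points of $P$ equal $x$, since they are integer points.
- If $2a\le(c_0-1)r$, all points of $P$ are within $r+2a\le c_0r$ of $\bar q$.
- If Rule 4 stopped the walk, all but $|P|/B$ objects satisfy $|\langle u_y,\bar q-\mu\rangle|\le\varepsilon\|\bar q-\mu\|$.

In the last case we also have $\|x-\mu\|\ge(1-\varepsilon)a$, and (4) fails. For the objects just described,
$$\|y-\bar q\|^2\le a^2+\|\bar q-\mu\|^2+2\varepsilon a\|\bar q-\mu\|
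\le(1+\varepsilon)\big(a^2+\|\bar q-\mu\|^2\big)
\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\,c_0^2r^2.$$

Take the last recorded node on the walk. Its set is $P$, and its representative $y$ is uniform in $P$ given the tree and the walk. With probability at least $1-1/B$, we therefore have $\|y-\bar q\|\le(c_0+o(1))r$.

*The query lists the key of this node.* We first check that $r\le La$. At the root this follows from $r\le a_0$. Elsewhere the parent did not satisfy Rule 1, so $(c_0-1)r<2a/g\le4a$.

The recorded node has some radius $a'\ge a$. Both $y$ and $\bar q$ are within $La'$ of $x$, so by $\mathcal P_2$ they share a cell of side $w^+(a')$. The path of the node is a prefix of $\pi$, and its serial number is at most $\Gamma$. Its key is therefore listed.

*The representative is not dropped.* The page hash is independent of the tree and the representatives. By Lemma 3 and 3-wise independence, the number of other keys in the same page has mean and variance at most $L$. Chebyshev's inequality bounds the probability of dropping $y$ by $1/L$.

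Thus, with probability $1-O(L^{-1/2})$, the returned object $o$ satisfies
$$\|\Phi(o-q)\|\le(c_0+o(1))\|\Phi(o^*-q)\|.$$
By $\mathcal P_1$ and the choice of $\zeta$, it follows that $\|o-q\|\le c\|o^*-q\|$. □

### 4.3 Query Time and Space Complexities

PROOF OF THEOREM 1 (b) AND (c). The table has $O(n^{1+\rho_u})$ slots by construction. Projecting the database takes $O(ndk)$ time. Processing a node takes $|P|\,n^{o(1)}$ time, because $M'$, $|\Sigma|$ and the codebook sizes are $n^{o(1)}$. Together with (5), this gives the construction time. The matrix $\Phi$ has $O(d\log n)$ bits, and the rest of the seed has size $n^{o(1)}$.

A query computes $\bar q$ in time $O(dk)$ and its label sets in time $n^{o(1)}$. It lists at most
$$(K+1)\,(|\Sigma|N_q)^K\,|\mathcal R|\,\Gamma=n^{\theta_q^2+o(1)}$$
keys. Each key costs polylogarithmic time and $O(L)$ probes. Since $\theta_q^2<\rho_q$, the bounds follow. □

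The size of the index in words depends on how an object is represented in a slot.

COROLLARY 1. *In the setting of Theorem 1, fix $\rho>(2c^2-1)/c^4$. A $c$-approximate NN can be found with probability $1-O(1/\sqrt{\log n})$ in either of the following ways:*

*(i) with an index of size $O(n\log n+d)$, in time $O(d\log n+n^\rho)$, using one round of table reads and no access to the original objects;*

*(ii) with an index of size $O(n+d)$, in time $O(dn^\rho)$, using one round of table reads and one round of object reads.*

PROOF. Take $\rho_u=0$ and $\rho_q=\rho$. For (i), a slot stores the ID of $o$ and the $k$ integers of $\Phi o$. For (ii), it stores only the ID, and we return the candidate with the smallest true distance. □

### 4.4 Lower Bound for One-Round Schemes

The following proof adapts the hypercontractive arguments of [21, 4, 8]. The contents of the slots may depend on the whole database.

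THEOREM 2. *Fix $c>1$ and $\rho_q,\rho_u\ge0$, and let $d=\lceil\ln^2n\rceil$. Suppose a one-round scheme has $S\le n^{1+\rho_u+o(1)}$ slots and $T\le n^{\rho_q+o(1)}$ probes. Suppose it succeeds with probability $\Omega(1)$ for every database and query in $\{0,1\}^d$. Then*
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}.$$

PROOF. Fix $c_1>c$ and put $\alpha_1=1-1/c_1^2$. Draw $o_1,\dots,o_n$ independently and uniformly from $\{0,1\}^d$. Pick a uniform index $i$, and obtain $q$ by flipping each bit of $o_i$ with probability $(1-\alpha_1)/2=1/(2c_1^2)$.

By Hoeffding's inequality, the following hold with probability $1-o(1)$. The objects are distinct, $\|q-o_i\|^2=(1+o(1))d/(2c_1^2)$, and all other squared distances from $q$ are $(1+o(1))d/2$. In that case $o_i$ is the only $c$-approximate NN. We may therefore fix a seed for which $o_i$ lies in a probed slot with probability $\Omega(1)$.

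Let $F_j(q)$ indicate that $q$ probes slot $j$. For uniform $q$ we have $\sum_j\mathbb EF_j\le T$. Let $G_j$ be obtained from $F_j$ as in Fact 2, with parameter $\alpha_1$. Given the database and the table, the probability that slot $j$ is probed and holds $o_i$ is at most $n^{-1}\max_lG_j(o_l)$.

Fix $z>0$ and put $p=1+\alpha_1^2z$. By Jensen's inequality and Fact 2,
$$\mathbb E\max_lG_j(o_l)\le n^{1/(1+z)}\|G_j\|_{1+z}\le n^{1/(1+z)}(\mathbb EF_j)^{1/p}.$$
Summing over $j$ and using concavity gives
$$\Omega(1)\le n^{-z/(1+z)}\,S^{1-1/p}\,T^{1/p}.$$
Comparing exponents, we obtain $\rho_q+\alpha_1^2z(1+\rho_u)\ge z(1+\alpha_1^2z)/(1+z)$. Equivalently,
$$(1+1/z)\rho_q+(1+z)\alpha_1^2\rho_u\ge1-\alpha_1^2.$$
The infimum of the left side over $z>0$ is $(\sqrt{\rho_q}+\alpha_1\sqrt{\rho_u})^2$. Letting $c_1$ tend to $c$ completes the proof. □

## 5. COMPARISONS

Table 1 compares worst-case query exponents at the same guaranteed ratio $c$. Our exponent is approached to within any fixed positive amount. The comparison is asymptotic: our lower-order factors are large, and we report no experiments.

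**Table 1: Query exponents with a near-linear index**

| Method | Index entries | Buckets determined by query and seed | Exponent | $c=2$ | $c=4$ |
|---|---|---|---|---|---|
| C2LSH [10] | $O(n\log n)$ | yes | $1$ | – | 1 |
| Data-independent filters [8, 4] | $n^{1+o(1)}$ | yes | $\frac{4c^2}{(c^2+1)^2}$ | 0.640 | 0.221 |
| **Dilation LSH** | $O(n)$ | yes | $\frac{2c^2-1}{c^4}$ | 0.438 | 0.121 |
| Data-dependent filters [4] | $n^{1+o(1)}$ | no | $\frac{2c^2-1}{c^4}$ | 0.438 | 0.121 |
| Function inversion [17] | $n^{1+o(1)}$ | no | $\frac{4(2c^2-1)}{4c^4+(c^2-1)^2}$ | 0.383 | 0.099 |

For $\rho_q=\rho_u$, Theorem 1 allows every exponent above $1/(2c^2-1)$, whereas (2) gives $1/c^2$. The value $1/c^2$ is optimal for classical LSH families unless their collision probabilities are extremely small [19]. That lower bound does not apply here, because the place where we store an object depends on the other objects.

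On $\{0,1\}^d$, Hamming distance equals squared Euclidean distance. Theorem 1 therefore also gives one-round Hamming search with any balanced exponent above $1/(2c-1)$.

## 6. RELATED WORK

Among the successors of C2LSH, QALSH [11] centers its buckets at the query, and SRS [22] uses a linear-size index. Neither has a sublinear worst-case query bound. Probing many buckets to save space goes back to Panigrahy [20] and to multi-probe LSH [16]. Kapralov [13] obtained the exponent $4/(c^2+1)$ with linear space.

Data-dependent hashing was developed in [3, 5, 4]. The removal of dense caps in Section 3.3.1, its implementation by sampling, and the use of a shrinking radius to bound the recursion come from that work. We add rounding to nested grids so that Lemma 3 holds across all radii.

The closest precedent for our model is the work of Andoni, Razenshteyn and Shekel Nosatzki [6]. They attach data-dependent pivots to a data-independent trie in Hamming space. This improves on classical LSH but does not reach the exponent $1/(2c-1)$.

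Our hash functions also combine known ideas. Projection to a sublogarithmic dimension followed by a periodic random construction is due to Andoni and Indyk [2]. Products of small random codebooks are used in [7]. Ranking Poisson points by $\omega/\varphi$ is the Poisson functional representation of Li and El Gamal [15]. Comparing the rankings for two distributions is the idea behind the Poisson matching lemma of Li and Anantharam [14]. We use this ranking, together with dilation, to remove the cluster centers from the query algorithm.

## 7. CONCLUSION

We have presented Dilation LSH for static Euclidean databases with polynomially bounded dimension and integer coordinates. Like C2LSH, it uses data-independent hash functions and one index for all radii. It guarantees ratio $c$ with probability $1-o(1)$, using a table of $O(n)$ slots and one round of sublinearly many probes. Theorems 1 and 2 together determine the exponents of one-round schemes that store objects in slots. We have not treated updates or $k$-NN queries, and the lower bound does not cover tables whose cells encode several objects jointly.

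## APPENDIX

## A. PROOF OF LEMMA 1

We choose an auxiliary point and show that its cheapest codeword defines the required child. We omit the level index from $\Pi_i$ and $\mathrm{Top}_i$.

**Step 1: the auxiliary point.** We claim that there are a used scale $\sigma$ and a vector $p$, depending only on the shell, $x$ and $\bar q$, such that
$$\|p\|^2=1+\theta_u^2+O(\varepsilon),\qquad
\|p-u_x\|\le\theta_u+\varepsilon,\qquad
\|p-\sigma(\bar q-\mu)\|\le\theta_q+O(\varepsilon).\tag{6}$$
Moreover, $p=u_x$ when $\theta_u=0$.

Put $b=\|x-\mu\|\in[(1-\varepsilon)a,a]$, $u=(x-\mu)/b$ and $v=(\bar q-\mu)/b$. Condition (4) is equivalent to $2\langle u,v\rangle\ge\alpha(1+\|v\|^2)$. Hence
$$\|u-\alpha v\|^2=1-2\alpha\langle u,v\rangle+\alpha^2\|v\|^2\le\beta^2.\tag{7}$$

If $\theta_u=0$, take $p=u_x$ and $\sigma=\alpha/a$. Then $p-\sigma(\bar q-\mu)=(b/a)(u-\alpha v)$, and (6) follows from (7).

Suppose now that $\theta_u>0$. By (7), $\|v\|$ lies between the positive constants $(1-\beta)/\alpha$ and $(1+\beta)/\alpha$. Since $1+\|v\|^2\ge2\|v\|$, the angle $\psi$ between $u$ and $v$ is at most $\psi_0=\arccos\alpha$.

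Let $\chi=\arctan\theta_u\le\psi_0$. Rotate $u$ toward $v$ through the angle $\min(\chi,\psi)$, and let $p$ be the resulting direction with length $1/\cos\chi$. Then
$$\|p\|^2=1+\theta_u^2,\qquad\|p-u\|^2\le\frac1{\cos^2\chi}-1=\theta_u^2.$$
The angle between $p$ and $v$ is at most $\psi_0-\chi$. The distance from $p$ to the line spanned by $v$ is therefore at most
$$\frac{\sin(\psi_0-\chi)}{\cos\chi}=\beta-\alpha\theta_u=\theta_q.$$

The closest point on that line is $\sigma^*(\bar q-\mu)$ for some $\sigma^*>0$, and its length lies in $[\alpha,\|p\|]$. Thus $\sigma^*=\Theta(1/a)$, and some $\sigma\in\Sigma$ is within a factor $1+\varepsilon$ of $\sigma^*$. Since also $\|u-u_x\|\le\varepsilon$, this proves (6).

**Step 2: the cost of its codeword.** Put $w=\sigma\mu+p$. Let $f$ be the cheapest codeword for $w$, with cost $E$ and offset $\xi$. We set $E=\infty$ if the codebook is empty.

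By Observation 1, $1/L\le E\le L$ with probability $1-O(1/L)$. Given $\Pi$ and $E\le L$, the offset has density at most $2\varphi$. The expectation of any nonnegative function of $\xi$ is then at most twice its standard Gaussian expectation. In particular, $\|\xi\|_\infty\le L$ with probability $1-O(1/L)$.

For any point $v$ with $\|w-v\|=O(1)$, we have
$$\|\eta\Pi(w-v)\|\le\eta\sqrt k\,\|w-v\|=O(L^{3/4})<L.$$
When $\|\xi\|_\infty\le L$, the offset of $f$ from $v$ is therefore $\xi+\eta\Pi(w-v)$, with no reduction modulo $4L$. Consequently,
$$\ln\lambda_v(f)=\ln E+\eta\langle\xi,\Pi(w-v)\rangle+\|\Pi(w-v)\|^2\ln B.\tag{8}$$

Fix such a $v$. By Fact 1 and the Gaussian tail bound, with probability $1-O(1/L)$ we have
$$\|\Pi(w-v)\|^2=\|w-v\|^2+O(\varepsilon),\qquad|\langle\xi,\Pi(w-v)\rangle|=O(\ln L).$$
Since $\eta\ln L=o(\varepsilon\ln B)$, equation (8) gives $\lambda_v(f)=B^{\|w-v\|^2+O(\varepsilon)}$.

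Apply this to the three points $\sigma\bar q$, $\sigma\mu+u_x$ and $\sigma\mu$. By (6), there is a constant $C$ such that, with probability $1-O(1/L)$,
$$\lambda_{\sigma\bar q}(f)\le B^{\theta_q^2+C\varepsilon},\qquad
\lambda_{\sigma\mu+u_x}(f)\le B^{\theta_u^2+C\varepsilon},\qquad
\lambda_{\sigma\mu}(f)\ge B^{1+\theta_u^2-C\varepsilon}.\tag{9}$$

**Step 3: the query and the near object both select $f$.** By Observation 1, the expected number of codewords whose cost for $\sigma\bar q$ is at most $B^{\theta_q^2+C\varepsilon}$ is at most $B^{\theta_q^2+C\varepsilon}$. By Markov's inequality, this number exceeds $N_q$ with probability at most $B^{C\varepsilon-\sqrt\varepsilon}=O(1/L)$. Outside this event, (9) gives $(\sigma,f)\in F_i(\bar q)$.

If $\theta_u>0$, the same argument gives $f\in\mathrm{Top}(\sigma\mu+u_x,N_u)$. If $\theta_u=0$, this holds because $w=\sigma\mu+u_x$. In both cases the child labeled $(\sigma,f)$ contains $x$.

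**Step 4: few objects select $f$.** Call $y\in P$ *exceptional* if at least one of the following holds:

(i) $|\langle u_y,p\rangle|>\varepsilon\|p\|$;

(ii) $|\langle\Pi u_y,\Pi p\rangle-\langle u_y,p\rangle|>\varepsilon\|p\|$;

(iii) fewer than $N_u$ codewords have cost at most $16LN_u$ for $\sigma\mu+u_y$.

At most $|P|/B$ objects satisfy (i), because the shell is spread. For (ii), apply Fact 1 to the two vectors $u_y\pm p/\|p\|$ and use the polarization identity. This bounds its probability by $4e^{-\varepsilon^2\kappa/8}\le1/B$. For (iii), note that $16LN_u\le H$. Observation 1 and the Chernoff bound then give probability at most $e^{-L}\le1/B$.

By Markov's inequality, at most $3L|P|/B$ objects are exceptional, except with probability $1/L$.

For $y\in P$, define
$$X_y=\exp\Big(\eta\langle\xi,\Pi u_y\rangle-\tfrac{\eta^2}{2}\|\Pi u_y\|^2+\eta^2\langle\Pi p,\Pi u_y\rangle\Big).$$
When $\|\xi\|_\infty\le L$, subtracting two instances of (8) shows that
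$$X_y=\lambda_{\sigma\mu}(f)\big/\lambda_{\sigma\mu+u_y}(f).$$

Condition on $\Pi$ and on $E\le L$. If $y$ satisfies neither (i) nor (ii), the Gaussian moment generating function gives
$$\mathbb EX_y\le2\exp\big(\eta^2\langle\Pi p,\Pi u_y\rangle\big)\le2B^{4\varepsilon\|p\|}.$$
By Markov's inequality, the sum of $X_y$ over all such objects is at most $2L|P|B^{4\varepsilon\|p\|}$, except with probability $1/L$.

Now let $y$ be a nonexceptional object in the child labeled $(\sigma,f)$. Since (iii) fails and $f$ is among the $N_u$ cheapest codewords, $\lambda_{\sigma\mu+u_y}(f)\le16LN_u$. By (9) and $N_u\le2B^{\theta_u^2+\sqrt\varepsilon}$,
$$X_y\ge\frac{B^{1-\sqrt\varepsilon-C\varepsilon}}{32L}.$$
The size of the child is therefore at most
$$\frac{3L|P|}{B}+64L^2|P|\,B^{-1+\sqrt\varepsilon+O(\varepsilon)}\le|P|\,B^{-1+2\sqrt\varepsilon}.$$
We have excluded a constant number of events, each of probability $O(1/L)$. This proves Lemma 1. □
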